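# Stable-Set Constraints Describe Single-Track Train Timetabling within a Squared Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest track-based formulation of Cacchiani, Caprara and Toth for non-cyclic train timetabling has a constraint for each stable set in the edge intersection of a complete multipartite graph and a comparability graph. We prove that, for every such graph on $n$ nodes, these constraints describe the convex hull of the cliques within a factor $O(\log^2 n)$. Hence the formulation has integrality gap $O(\log^2 n)$ on a single track, and on a network no further single-track inequalities can improve its bound by more than this factor. The exponent is optimal, even for unit profits and fixed travel times, if each train has its own list of admissible departure times. The two weaker formulations of the same authors can have gap $\Omega(\sqrt n)$. We also answer their question on the complexity of maximum-weight stable set in this class of graphs: it is strongly NP-hard, and it has a randomized polynomial-time $O(\log^2 n)$-approximation.

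## 1 Introduction

Upper bounds for non-cyclic train timetabling are usually obtained from time-indexed ILP models, following Caprara, Fischetti and Toth [6]. Cacchiani, Caprara and Toth [3] observed that several of these models seek a clique in one compatibility graph, and differ in the stable sets that they use as constraints. They compared three track-based formulations and found that the third gives clearly better bounds on congested instances.

Two issues remained open. The first is how strong the third formulation is, that is, how much could still be gained from better inequalities for the tracks. The second, posed as Question 1 in [3], is the complexity of the graph problem underlying its separation. We address both by the same method.

### 1.1 The problem considered

We are given a set $T$ of trains and a set $L$ of one-way tracks. Time is discrete. Each train $t$ has a collection $\mathcal P^t$ of possible timetables, represented as paths in an acyclic time-space graph. Path $P$ has profit $\pi_P$ and uses each track at most once. We must choose at most one path per train so as to maximize the total profit.

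Each track $\ell$ has integer headways $\alpha_\ell,\beta_\ell\ge1$. A train that departs along $\ell$ at time $d$ and arrives at time $r$ can be followed by one with times $d',r'$ if and only if
$$d'\ge d+\alpha_\ell\quad\text{and}\quad r'\ge r+\beta_\ell. \tag{1}$$
Any two chosen paths that use $\ell$ must satisfy (1) in one of the two orders. Travel times are *fixed* if $r-d$ depends only on the train and the track. None of our upper bounds assumes this.

### 1.2 Graph representation

A *run* on track $\ell$ is a triple $(t,d,r)$ such that some path of train $t$ uses $\ell$ with times $d,r$. Condition (1) is a partial order on the set $V_\ell$ of runs, and each run is labeled by its train.

More generally, a *labeled poset* is a finite set $V$ with a strict partial order $\prec$ and a label $t_v\in T$ for each $v\in V$. Its *graph* $\Gamma$ joins two nodes if they are comparable and have distinct labels. These graphs are exactly the edge intersections of a comparability graph and a complete multipartite graph. Their cliques are the chains without repeated labels. Their stable sets are the sets in which comparable nodes always have the same label. We write $\Gamma_\ell$ for the graph of $V_\ell$.

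Let $K(\Gamma)$ be the convex hull of the incidence vectors of the cliques, including the empty one. With $z(S):=\sum_{v\in S}z_v$, let
$$Q(\Gamma):=\{z\ge0:\ z(S)\le1\text{ for every stable set }S\},\qquad \gamma(\Gamma):=\min\{\lambda:\ Q(\Gamma)\subseteq\lambda K(\Gamma)\}.$$
The number $\gamma(\Gamma)$ is the *imperfection ratio* of Gerke and McDiarmid [10]. It equals 1 exactly for perfect graphs.

All the relaxations that we consider have the form
$$\max\Big\{\sum_P\pi_Px_P:\ x\ge0,\ \ \sum_{P\in\mathcal P^t}x_P\le1\ \ (t\in T)\Big\} \tag{2}$$
with additional constraints for each track. Let $z^\ell_v$ be the sum of $x_P$ over the paths that use run $v\in V_\ell$. We compare three choices, each imposed for all $\ell\in L$.

- **(A)** $z^\ell(S)\le1$ for every antichain $S$ of $V_\ell$, and for every stable set $S$ of $\Gamma_\ell$ that involves at most two trains. This combines the formulation of [2] with the second formulation of [3], namely constraints (6)–(10) of [3].
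- **(B)** $z^\ell\in Q(\Gamma_\ell)$. This is the third formulation, namely constraints (11) of [3].
- **(C)** $z^\ell\in K(\Gamma_\ell)$. This imposes every inequality that is valid for track $\ell$ taken by itself.

The constraints of [3] are stated on paths rather than runs. The two versions agree, since a stable set of paths for track $\ell$ either belongs to one train or consists of paths whose runs on $\ell$ form a stable set of $\Gamma_\ell$.

The resulting bounds satisfy $UB_A\ge UB_B\ge UB_C\ge OPT$. In a *single-track instance*, paths and runs coincide, and $UB_C=OPT$.

### 1.3 Contents and notation

Our main result is that $\gamma(\Gamma)=O(\log^2n)$ for every labeled poset with $n$ nodes (Theorem 1). Thus $UB_B$ is within $O(\log^2 n)$ of $UB_C$ on any network with at most $n$ runs per track, and within $O(\log^2 n)$ of $OPT$ on a single track. The proof uses only transitivity, so it covers any other headway rule that defines a partial order.

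Our second result answers Question 1 of [3]. Maximum-weight stable set in the graph of a general labeled poset is strongly NP-hard (Proposition 1), but a convex program followed by random rounding approximates it within $O(\log^2n)$ (Theorem 2).

For the specific rule (1), we replace $n$ in the bound on $\gamma$ by
$$h_\ell:=\frac{\rho_\ell+\alpha_\ell+\beta_\ell}{\min\{\alpha_\ell,\beta_\ell\}}\ \ge 2,$$
where $\rho_\ell$ is the difference between the longest and shortest travel times on $\ell$ (Theorem 3). This guarantee does not depend on the number of trains or on the horizon.

Finally, we give single-track instances on which (A) has gap $\Omega(\sqrt n)$ and others on which (B) has gap $\Omega((\log n/\log\log n)^2)$ (Proposition 2 and Theorem 4). On networks, $UB_C$ cannot be replaced by $OPT$ in our guarantee (Observation 1). All results are asymptotic, and our constants are large.

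We know of no earlier polylogarithmic bound on $\gamma$ for this class. The closest work is as follows.

- Dynamic programs for the stable-set problem on graphs arising from (1) appear in [3, 4].
- The clique problem is a special case of directed submodular orienteering. After work of Chekuri and Pál [8] and Rohwedder [17], Belgi and Nutov [1] obtained a polynomial-time $O(\log n)$-approximation for it. These guarantees are relative to the integer optimum and do not bound $\gamma$.
- After numbering the labels, $\Gamma$ splits into two comparability graphs, according to whether the label increases or decreases along $\prec$. So its chromatic number is at most the square of its clique number. This splitting alone cannot give our result: the construction of Korándi and Tomon [13] gives unions of two comparability graphs with imperfection ratio at least $n^{1/3-o(1)}$.
- Intersection with a complete multipartite graph does not in general preserve $\chi$-boundedness [7].

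Throughout, $n=|V|\ge2$, unused labels are discarded, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^T$, and $p[t]$ is coordinate $t$ of a vector $p$.

## 2 LP Relaxations, Vectors, and Separation

We pass from cliques to stable sets through an intermediate geometric object.

**Definition 1** A *layout* of a labeled poset assigns to each $v\in V$ a vector $p_v\in\mathbb R^T_+$ with $\|p_v\|\le1$ and a number $\tau_v\in[0,1]$, so that
$$\|p_u-p_v\|^2\le\tau_v-\tau_u\qquad\text{whenever }u\prec v. \tag{3}$$
The *value* of node $v$ is $p_v[t_v]^2$.

We first show that, if no clique is heavy, then some layout has large values. We then round any layout to a random stable set.

### 2.1 From cliques to layouts

The next proof bounds the energy of a function along a random walk. The idea is related to the Dirichlet principle for non-reversible Markov chains [9].

**Lemma 1** Let $\pi\in\mathbb R^V_+$ give weight at most $1/4$ to every clique. Then there is a layout in which each node $v$ has value at least $\pi_v$.

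**Proof** Let $U$ be the compact convex set of all families $p=(p_v)_{v\in V}$ with $p_v\in[0,1]^T$ and $p_v[t_v]\ge\sqrt{\pi_v}$. For a nonempty chain $C=(v_1\prec\dots\prec v_m)$, in which labels may repeat, define
$$q(p,C):=\|p_{v_1}\|^2+\sum_{i=1}^{m-1}\|p_{v_{i+1}}-p_{v_i}\|^2 .$$
It suffices to find $p\in U$ with $q(p,C)\le1$ for all $C$. Indeed, letting $\tau_v$ be the maximum of $q(p,C)$ over the chains that end at $v$ then gives a layout.

The function $q$ is continuous and convex in $p$. By the minimax theorem, it is enough to find, for each probability distribution $\mu$ on chains, some $p\in U$ with $\mathbb E_\mu\, q(p,C)\le1$.

Given $\mu$, define a Markov walk on $V$. It starts at $v$ with the probability that $v$ is the first node of $C$. From $u$ it moves to $v$ with probability
$$\mu(v\text{ immediately follows }u\text{ in }C)\,/\,\mu(u\in C),$$
and it stops with the remaining probability. If $\mu(u\in C)=0$, it stops at $u$. By induction along a linear extension, the walk visits each node and makes each move with the same probability as $C$. So we may compute the expectation of $q$ along the walk instead.

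For the walk started at $v$, consider the largest $\sqrt{\pi_w}$ over the visited nodes $w$ with label $t$. Here $v$ counts as visited, and an empty maximum is 0. Let $p_v[t]$ be the expectation of this quantity. Then $p\in U$.

Fix $t$. Let $v_1,v_2,\dots$ be the walk with its random start, and let $\mathcal F_i$ be its history up to step $i$. Put
$$M_i:=\max\{\sqrt{\pi_{v_j}}:\ j\ge i,\ t_{v_j}=t\},\qquad Z_i:=p_{v_i}[t].$$
Both are 0 if the walk has fewer than $i$ nodes, and in particular for $i=n+1$. The Markov property gives $Z_i=\mathbb E[M_i\mid\mathcal F_i]$. The contribution of coordinate $t$ to $q$ is at most
$$Z_1^2+\sum_{i=1}^n(Z_{i+1}-Z_i)^2=2\sum_{i=1}^nZ_i(Z_i-Z_{i+1}).$$
Since $Z_i$ is $\mathcal F_i$-measurable and $M_i\ge M_{i+1}$, the expectation of the right-hand side equals
$$2\,\mathbb E\sum_{i=1}^nZ_i(M_i-M_{i+1})\ \le\ 2\,\mathbb E\big[M_1\max_iZ_i\big].$$
We have $0\le Z_i\le\mathbb E[M_1\mid\mathcal F_i]$, so Doob's maximal inequality gives $\mathbb E\max_iZ_i^2\le4\,\mathbb EM_1^2$. By Cauchy–Schwarz, coordinate $t$ contributes at most $4\,\mathbb EM_1^2$ in expectation.

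Finally, the sum of $M_1^2$ over all labels is the weight of a clique, obtained by keeping a heaviest visited node of each label. This sum is at most $1/4$, so $\mathbb E\,q\le1$. $\square$

### 2.2 From layouts to stable sets

Set
$$J:=\lceil\log_{64}n\rceil,\qquad\Lambda:=\ln n+J+1,\qquad\kappa:=16\cdot10^6\Lambda^2=O(\log^2n).$$

We place a random ball around each vector so that balls with distinct labels do not overlap. We use the random partitions of Calinescu, Karloff and Rabani [5], with the estimate of Mendel and Naor [15], whose short proof is included. Choosing the scale by volume follows the measured descent method of [14].

**Lemma 2** Given vectors $p_v$, $v\in V$, of norm at most 1, one can sample radii $\eta_v\in[0,1/2]$ such that:

(i) if $\eta_u,\eta_v>0$ and $t_u\ne t_v$, then $\eta_u+\eta_v\le\|p_u-p_v\|$;

(ii) if $p_v[t_v]\ge n^{-1/2}$, then $\mathbb E\,\eta_v^2\ge2\,p_v[t_v]^2/\kappa$.

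**Proof** Let $B(v,R):=\{u\in V:\|p_u-p_v\|\le R\}$. For $0\le j\le J+1$, put
$$\Delta_j:=8^{-j},\qquad\Psi_j(v):=\ln|B(v,\Delta_j)|+J+1-j\ \in[0,\Lambda].$$
Let $g_j(v):=\Psi_j(v)-\Psi_{j+1}(v)\ge1$ for $0\le j\le J$. Let $G_j(v):=g_{j-1}(v)+g_j(v)\ge2$ for $1\le j\le J$. Note that $\sum_jG_j(v)\le2\Lambda$. All random draws below use independent randomness.

*Centers.* Put $a_0(v):=0$. For each $1\le j\le J$, draw a uniform ordering of $V$ and a uniform $R_j\in[\Delta_j/4,\Delta_j/2]$. Let $a_j(v)$ be the vector of the first node of $B(v,R_j)$ in this ordering.

Call $v$ *$j$-safe* if $a_j$ is constant on $B(v,\varepsilon)$, where $\varepsilon:=\Delta_j/(16g_j(v))$. Every node is 0-safe. For $j\ge1$, node $v$ is $j$-safe whenever the first node of $B(v,R_j+\varepsilon)$ lies in $B(v,R_j-\varepsilon)$. Write $f(R):=\ln|B(v,R)|$. Given $R_j$, this event has probability $\exp(f(R_j-\varepsilon)-f(R_j+\varepsilon))$. Moreover,
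$$\mathbb E\big[f(R_j+\varepsilon)-f(R_j-\varepsilon)\big]=\frac4{\Delta_j}\Big(\int_{\Delta_j/2-\varepsilon}^{\Delta_j/2+\varepsilon}f-\int_{\Delta_j/4-\varepsilon}^{\Delta_j/4+\varepsilon}f\Big)\le\frac{8\varepsilon}{\Delta_j}\big(f(\Delta_j)-f(\Delta_{j+1})\big)\le\frac12 .$$
By Jensen's inequality, $v$ is $j$-safe with probability at least $e^{-1/2}>1/2$.

*Labels.* For each $1\le j\le J$ and each pair $(a,a')$ that occurs as $(a_j(v),a_{j-1}(v))$, draw at most one label. Label $t$ is drawn with probability
$$\frac{(a[t]-a'[t])^2}{81\Delta_j^2}.$$
These probabilities sum to at most 1, because $\|a-a'\|\le\Delta_j+\Delta_{j-1}=9\Delta_j$.

*Levels.* Draw $\theta\in(0,\Lambda]$ and a residue class modulo 3, both uniformly. Node $v$ has *level* $j\in\{1,\dots,J\}$ if $j$ is in this class and
$$\Psi_{j+1}(v)<\theta\le\Psi_{j-1}(v).$$
A node has at most one level, and it has level $j$ with probability $G_j(v)/(3\Lambda)$.

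*Radii.* Suppose that $v$ has level $j$, is both $j$-safe and $(j-1)$-safe, and that the label drawn for its pair at level $j$ is $t_v$. Then set
$$\eta_v:=\frac{\Delta_j}{32\,G_j(v)}.$$
In all other cases set $\eta_v:=0$.

To prove (i), let $\eta_u,\eta_v>0$ and $\|p_u-p_v\|<\eta_u+\eta_v$. Suppose first that both nodes have level $j$, and that $\eta_u\le\eta_v$. Their distance is less than $\Delta_j/(16G_j(v))$. Since $v$ is $j$-safe and $(j-1)$-safe, they have the same pair of centers. Hence $t_u=t_v$.

Otherwise, we may assume that $v$ has level $j$ and $u$ has level $i\ge j+3$. Their distance is less than $\Delta_j/32<\Delta_{j+1}-\Delta_{j+2}$, so $B(u,\Delta_{j+2})\subseteq B(v,\Delta_{j+1})$. This gives the contradiction
$$\theta\le\Psi_{i-1}(u)\le\Psi_{j+2}(u)<\Psi_{j+1}(v)<\theta .$$

To prove (ii), let $m_j:=\mathbb E\big[a_j(v)[t_v]\ \big|\ v\text{ is }j\text{-safe}\big]$. We have $m_0=0$. Since $\Delta_J\le n^{-1/2}$, we also have $m_J\ge p_v[t_v]-\Delta_J/2\ge p_v[t_v]/2$.

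The maps $a_j$ and $a_{j-1}$ are independent. Hence $v$ is safe for both with probability at least $1/4$. Conditional on this, $a_j(v)[t_v]-a_{j-1}(v)[t_v]$ has mean $m_j-m_{j-1}$, and so has second moment at least $(m_j-m_{j-1})^2$. Therefore
$$\mathbb E\,\eta_v^2\ge\sum_{j=1}^J\frac{G_j(v)}{3\Lambda}\cdot\frac14\cdot\frac{(m_j-m_{j-1})^2}{81\Delta_j^2}\cdot\frac{\Delta_j^2}{1024\,G_j(v)^2}\ge\frac1{10^6\Lambda}\sum_{j=1}^J\frac{(m_j-m_{j-1})^2}{G_j(v)} .$$
By Cauchy–Schwarz, the last sum is at least $m_J^2/(2\Lambda)\ge p_v[t_v]^2/(8\Lambda)$. $\square$

**Lemma 3** Given a layout, one can sample a stable set $S$ that contains each node $v$ with probability at least $p_v[t_v]^2/\kappa$.

**Proof** With probability $1/2$, let $S$ be a uniformly chosen single node. This suffices for the nodes of value less than $1/n$. Otherwise, sample the radii of Lemma 2 and an independent uniform $s\in[0,1]$, and put
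$$S:=\{v:\ |\tau_v-s|<\eta_v^2\}.$$
Given the radii, $v\in S$ with probability at least $\eta_v^2$. So Lemma 2(ii) gives the claim for the remaining nodes.

If $u,v\in S$ had $u\prec v$ and $t_u\ne t_v$, then Lemma 2(i) and (3) would give
$$(\eta_u+\eta_v)^2\le\|p_u-p_v\|^2\le\tau_v-\tau_u<\eta_u^2+\eta_v^2,$$
which is impossible. Hence $S$ is stable. $\square$

### 2.3 The strength of the stable-set constraints

For $z\ge0$, let $\nu(z):=\min\{\lambda\ge0:z\in\lambda K(\Gamma)\}$. Subsets of cliques are cliques, so LP duality gives
$$\nu(z)=\max\Big\{\sum_v\pi_vz_v:\ \pi\ge0,\ \ \pi(C)\le1\text{ for every clique }C\Big\}. \tag{4}$$

**Theorem 1** If $\Gamma$ is the edge intersection of a complete multipartite graph and a comparability graph on $n$ nodes, then $\gamma(\Gamma)\le4\kappa=O(\log^2n)$.

**Proof** Let $z\in Q(\Gamma)$, and let $\pi$ attain the maximum in (4). Apply Lemma 1 to $\pi/4$, and then Lemma 3. The resulting stable set satisfies
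$$1\ \ge\ \mathbb E\,z(S)\ \ge\ \sum_v\frac{\pi_vz_v}{4\kappa}\ =\ \frac{\nu(z)}{4\kappa}.\qquad\square$$

**Corollary 1** On any network with at most $n$ runs per track, $UB_B=O(\log^2n)\cdot UB_C$. On a single track, $UB_B=O(\log^2n)\cdot OPT$.

**Proof** If $x$ is feasible for (2) with (B), then $x/\max_\ell\gamma(\Gamma_\ell)$ is feasible for (2) with (C). $\square$

We also obtain an approximate version, for labeled posets, of Mirsky's theorem on partitions into antichains.

**Corollary 2** If no chain of a labeled poset contains more than $\omega$ distinct labels, then its nodes can be partitioned into $O(\omega\log^3n)$ stable sets. Moreover, some stable set has $\Omega(n/(\omega\log^2n))$ nodes.

**Proof** Apply Lemmas 1 and 3 with $\pi_v=1/(4\omega)$. Each node lies in $S$ with probability at least $1/(4\kappa\omega)$, which proves the second claim. With positive probability, $\lceil4\kappa\omega(1+\ln n)\rceil$ independent samples cover $V$. $\square$

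### 2.4 The complexity of separation

Separation over $Q(\Gamma)$ calls for a maximum-weight stable set. For general labeled posets this is hard, by Poljak's subdivision argument [16]. The statement below does not concern the special orders defined by (1).

**Proposition 1** Finding a maximum-weight stable set in the graph of a labeled poset is NP-hard, even for unit weights and chains of at most three nodes.

**Proof** Let $H$ be any graph. Keep its nodes, with distinct labels. For each edge $e=uv$, with its ends in a fixed order, add nodes $e',e''$ and the relations
$$u\prec e',\qquad e'\prec e'',\qquad u\prec e'',\qquad v\prec e''.$$
These relations are transitive. Give $e'$ a new label, and give $e''$ the label of $u$.

Then $\Gamma$ is obtained from $H$ by replacing each edge $e=uv$ with the path $u,e',e'',v$. Each such replacement increases the stability number by exactly one. $\square$

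The proof of Theorem 1 nevertheless gives an algorithm.

**Theorem 2** There is a randomized polynomial-time algorithm that, given a labeled poset and rational $z\ge0$, returns a stable set $S$ such that $z(S)\ge\nu(z)/(16\kappa)$ with probability at least $1-2^{-n}$. In particular, it is an $O(\log^2n)$-approximation for maximum-weight stable set.

**Proof** Assume $z\ne0$, and substitute $y_{vt}=p_v[t]^2$ in Definition 1. Finding a layout of maximum $z$-weighted value becomes
$$\begin{aligned}\max\ \ &\sum_vz_v\,y_{vt_v},\\ &\sum_t\big(y_{ut}+y_{vt}-2\sqrt{y_{ut}y_{vt}}\big)\le\tau_v-\tau_u,&&u\prec v,\\ &\sum_ty_{vt}\le1,\quad 0\le\tau_v\le1,&&v\in V,\\ &y\ge0.\end{aligned}$$
This program is convex, because the geometric mean is concave. By Lemma 1 and (4), its optimum is at least $\nu(z)/4\ge\max_vz_v/4$.

The feasible region contains a ball of inverse-polynomial radius. For its center, space the $\tau_v$ equally inside $(0,1)$ along a linear extension, and put $y_{vt}=1/(8n(n+1))$ throughout. So the ellipsoid method [11] finds in polynomial time a layout of weighted value at least $\nu(z)/8$. The sampling in Lemma 3 also takes polynomial time, with real numbers handled to polynomial precision. It gives $\mathbb E\,z(S)\ge\nu(z)/(8\kappa)$.

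Every stable set has weight at most $\nu(z)$, since its incidence vector is feasible in (4). Hence one sample has weight at least $\nu(z)/(16\kappa)$ with probability at least $1/(16\kappa)$. We return the best of $\lceil16\kappa n\rceil$ samples. The same upper bound $\nu(z)$ gives the approximation guarantee. $\square$

Because the guarantee is relative to $\nu(z)$, the losses in Theorems 1 and 2 do not multiply. Given an LP solution $x$, run the algorithm on each $z^\ell$. If it finds no violated constraint, then with high probability $x/(16\kappa)$ satisfies (C), where $\kappa$ refers to the largest track. The current bound is then within $O(\log^2n)$ of $UB_C$.

The constraints found are sums over runs, so their dual values become arc costs. Column generation therefore remains an optimal path computation for each train, as required in [3].

### 2.5 A bound in terms of travel times

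Under rule (1), the gap is controlled by the spread of the travel times relative to the headways.

**Theorem 3** For every track $\ell$ governed by (1), $\gamma(\Gamma_\ell)=O(\log^2h_\ell)$.

**Proof** We omit the index $\ell$. Assign to run $(t,d,r)$ the *cell* $(\lfloor d/\alpha\rfloor,\lfloor r/\beta\rfloor)$ and the *period* $\lfloor d/(\rho+\alpha+\beta)\rfloor$. The parities of these three integers divide the runs into eight classes. At the cost of a factor 8, we may consider one class.

Within a class, $u\prec v$ holds exactly when both cell indices of $u$ are smaller than those of $v$. Also, runs in distinct periods are comparable. Let $z\in Q(\Gamma)$.

First restrict to one period. It has $N=O(h^2)$ nonempty cells. Each cell is a stable set and so has weight at most 1. For each cell, place half-open intervals of lengths $z_v$ consecutively on the real line, keeping the runs of each train together. Shift the grid $\frac1N\mathbb Z$ uniformly at random, and let $z'_v$ be $1/N$ times the number of grid points in the interval of $v$.

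Then $\mathbb Ez'=z$, and $z'$ has at most $N(N+1)$ nonzero entries. The weight of a cell increases by at most $1/N$, and so does the weight of any one train within a cell.

Comparability depends only on cells. Hence a maximal stable set of the period meets each cell in nothing, in all the runs of one train, or in the whole cell. It follows that $z'(S)\le z(S)+1\le2$ for every such set. Apply Theorem 1 to the support of $z'$ and take expectations. The restriction of $z$ to the period then lies in $\lambda K(\Gamma)$, where $\lambda=O(\log^2h)$ can be taken to be at least 2 and the same for all periods.

Now sample a clique independently in each period, containing each run $v$ with probability $z_v/\lambda$. Their union is a chain. Delete every run whose train is also selected in another period, leaving a clique. The runs of a train form a stable set, so a selected run is deleted with probability at most $1/\lambda\le1/2$. Each $v$ thus remains with probability at least $z_v/(2\lambda)$, and $z\in2\lambda K(\Gamma)$. $\square$

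## 3 Worst-Case Instances

The improvement of (B) over (A), observed experimentally in [3], can be polynomially large. All instances in this section have unit headways, unit profits and fixed travel times.

**Proposition 2** For every $k\ge2$ there is a single-track instance with $n=k^2$ runs and $h_\ell=O(k^2)$ such that $UB_B=OPT=1$ and $UB_A\ge k/2$.

**Proof** Train $i\in\{1,\dots,k\}$ has the $k$ runs with
$$d=(k-i)k+j,\qquad r=(k+i)k+j,\qquad j=1,\dots,k. \tag{5}$$
If $i<i'$, every run of $i'$ departs before and arrives after every run of $i$. So $\Gamma_\ell$ has no edges, and $UB_B=OPT=1$.

Give each run weight $1/(2k)$. Any two trains have total weight 1. The runs of one train form a chain, so each antichain has weight at most $1/2$. This solution satisfies (A) and has value $k/2$. $\square$

The exponent in Theorems 1 and 3 cannot be lowered. The proof of the next result is in the Appendix.

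**Theorem 4** For every integer $D\ge3$ there is a single-track instance, with a list of admissible departure times for each train, such that $\log n$ and $\log h_\ell$ are $O(D\log D)$ and $UB_B=\Omega(D^2)\cdot OPT$. Thus the gap of (B) can be $\Omega((\log n/\log\log n)^2)$, and the same holds with $h_\ell$ in place of $n$.

Finally, the interaction between tracks can cause a gap that no single-track inequality removes.

**Observation 1** For every $k\ge2$ there is an instance with two tracks and $k^2$ paths such that $OPT=1$ and $UB_C\ge k$.

**Proof** Take one train, with one path, for each pair $(i,j)\in\{1,\dots,k\}^2$. On the first track its times are given by (5). It then waits at the intermediate station. On the second track its times are given by (5) with $i$ and $j$ exchanged, increased by $3k^2$.

Two trains are compatible on the first track exactly when they share $i$, and on the second exactly when they share $j$. Hence $OPT=1$. On either track, the solution $x_P=1/k$ is an average of $k$ cliques, so it satisfies (C). $\square$

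## References

[1] A. Belgi, Z. Nutov, Group Steiner tree and directed submodular orienteering, arXiv:2612.31745, 2026.

[2] V. Cacchiani, A. Caprara, P. Toth, A column generation approach to train timetabling on a corridor, *4OR* 6 (2008).

[3] V. Cacchiani, A. Caprara, P. Toth, Non-cyclic train timetabling and comparability graphs, *Operations Research Letters* 38 (2010) 179–184.

[4] V. Cacchiani, A. Caprara, P. Toth, Finding cliques of maximum weight on a generalization of permutation graphs, *Optimization Letters* 7 (2013).

[5] G. Calinescu, H. Karloff, Y. Rabani, Approximation algorithms for the 0-extension problem, *SIAM Journal on Computing* 34 (2005).

[6] A. Caprara, M. Fischetti, P. Toth, Modeling and solving the train timetabling problem, *Operations Research* 50 (2002).

[7] A. Chaniotis, H. Koerts, S. Spirkl, Intersections of graphs and χ-boundedness, arXiv:2504.00153, 2025.

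[8] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, *Proceedings of FOCS*, 2005.

[9] A. Gaudillière, C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems, *Probability Theory and Related Fields* 158 (2014).

[10] S. Gerke, C. McDiarmid, Graph imperfection I, *Journal of Combinatorial Theory, Series B* 83 (2001).

[11] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, N. Wang, Integrality ratio for group Steiner trees and directed Steiner trees, *SIAM Journal on Computing* 36 (2007).

[13] D. Korándi, I. Tomon, Improved Ramsey-type results for comparability graphs, arXiv:1810.00588, 2018.

[14] R. Krauthgamer, J.R. Lee, M. Mendel, A. Naor, Measured descent: a new embedding method for finite metrics, *Geometric and Functional Analysis* 15 (2005).

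[15] M. Mendel, A. Naor, Ramsey partitions and proximity data structures, *Journal of the European Mathematical Society* 9 (2007).

[16] S. Poljak, A note on stable sets and colorings of graphs, *Commentationes Mathematicae Universitatis Carolinae* 15 (1974).

[17] L. Rohwedder, Approximating submodular orienteering via rooted subgraph decomposition, arXiv:2611.03212, 2026.

## Appendix: A Nearly Matching Lower Bound

**Proof of Theorem 4** The departure times are generated by a branching process, as in the integrality gap construction for group Steiner tree in [12]. We combine this with widely separated clusters of travel times, so that a timetable loses time whenever it changes cluster.

*Positions.* Let $w:=2D\ge6$ and $b:=Dw$. A *position* is one of the $w^D$ numbers
$$y=\sum_{j=0}^{D-1}2w\,b^j\,a_j,\qquad a_j\in\{0,\dots,w-1\}.$$
A *$j$-cluster* consists of the $w^j$ positions with given digits $a_j,\dots,a_{D-1}$. Its diameter is less than $4b^j$, because $2w(w-1)\le4(b-1)$. Suppose the highest digit in which $y$ and $y'$ differ is digit $j$, and that it differs by $i\ge1$. Then
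$$(w+1)\,b^j\ \le\ |y-y'|\ \le\ 3iw\,b^j. \tag{6}$$

*Times.* Partition $\{0,\dots,b^D-1\}$ into consecutive *$j$-blocks* of length $b^j$. For $j<D$, also partition it into consecutive *$j$-slots* of length $wb^j$. A $(j+1)$-block consists of $D$ such slots, each containing $w$ $j$-blocks.

Define a random subset $X(I)$ of each block $I$ recursively. For a 0-block, $X(I):=I$. For a $(j+1)$-block $I$, draw two $j$-blocks in each of its $j$-slots, uniformly and independently. Let $X(I)$ be the union of independent sets $X(I')$ over the distinct blocks $I'$ drawn.

Let $X$ be the set for the whole range. It has at most $w^j$ elements in each $j$-block and at most $2w^j$ in each $j$-slot. The expected number of distinct blocks drawn at each branching is $2D-D/w=w-1/2$. Hence
$$\mathbb E|X|=(w-1/2)^D\ge\tfrac34w^D .$$

A *random train* has a uniform position $y$, an independent set $X$, and the *points* $X\times\{y\}$. A *route* is a set of time-position pairs in which any two members $(s,y),(s',y')$ satisfy $|y-y'|\le|s-s'|$.

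*A route meets few trains.* Let $R$ be a route, $I$ a $j$-block, and $y$ uniform in a $j$-cluster $Y$. We claim that
$$\Pr\big[X(I)\times\{y\}\text{ meets }R\big]\ \le\ \varepsilon_j:=(1+j/12)^{-2}. \tag{7}$$
This is trivial for $j=0$. Assume it for some $j<D$, write $\varepsilon=\varepsilon_j$, and take $I,Y$ of level $j+1$. We may assume that $R$ is nonempty and contained in $I\times Y$.

Suppose $R$ meets $m$ of the $w$ $j$-clusters in $Y$. For each such cluster $Y'$, let $n(Y')$ be the number of $j$-blocks in which $R$ has a point with position in $Y'$. By (6), at least $w$ whole $j$-blocks lie between any two points of $R$ in distinct $j$-clusters. Read in time order, $R$ changes cluster at least $m-1$ times. Therefore
$$\sum_{Y'}n(Y')\le b-(m-1)w=\varphi Dw,\qquad\text{where }\varphi:=1-\frac{m-1}D\in(0,1].$$

For fixed $y$, let
$$\sigma(y):=\frac1w\sum_{I'}\Pr\big[X(I')\times\{y\}\text{ meets }R\big],$$
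where the sum is over the $j$-blocks of $I$. Giving a repeated draw its own independent set can only increase the probability of meeting $R$. After this change, the first draws in the slots and the second draws form two independent trials. Each trial meets $R$ with probability at most $\sigma(y)$. So the probability for this $y$ is at most $\psi(\sigma(y))$, where
$$\psi(\sigma):=1-\max\{0,1-\sigma\}^2\ \le\ 2\sigma\big(1-\tfrac12\min\{1,\sigma\}\big).$$

The function $\psi$ is concave and nondecreasing. By induction, the average of $\sigma$ over $Y'$ is at most $n(Y')\varepsilon/w$, and $\sigma$ vanishes outside the $m$ clusters. By Jensen's inequality, the probability in (7) at level $j+1$ is at most
$$\frac mw\,\psi\Big(\frac{\varphi D\varepsilon}m\Big)\ \le\ \varphi\,\varepsilon\Big(1-\frac12\min\Big\{1,\frac{\varphi D\varepsilon}m\Big\}\Big). \tag{8}$$

Note that $D\sqrt\varepsilon\ge1$. If $m-1\ge D\sqrt\varepsilon/2$, then $\varphi\le1-\sqrt\varepsilon/2$. Otherwise $\varphi\ge1/2$ and $m\le3D\sqrt\varepsilon/2$, so that $\varphi D\varepsilon/m\ge\sqrt\varepsilon/3$. In both cases (8) is at most
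$$\varepsilon(1-\sqrt\varepsilon/6)\ \le\ \varepsilon(1+\sqrt\varepsilon/12)^{-2}=\varepsilon_{j+1}.$$
This proves (7). In particular, a random train meets a fixed route with probability at most $144/D^2$.

*The instance.* Sample $k:=b^{3D}$ independent random trains. A route has at most one point at each time, so there are at most $(w^D+1)^{b^D}\le\exp(b^{2D})$ routes. By Hoeffding's inequality, a fixed route meets more than $145k/D^2$ trains with probability at most
$$\exp(-2k/D^4)\le\exp(-2b^{2D}).$$
By the same inequality, the trains have fewer than $kw^D/2$ points in total with probability at most $\exp(-k/8)$. Fix an outcome in which none of these events occurs.

Number the trains $0,\dots,k-1$. For each point $(s,y)$ of train $t$, create a run of profit 1 with
$$d=k(s-y)+t,\qquad r=k(s+y)+t+1,$$
and translate all times by a common constant to make them positive. The travel time $2ky+1$ is fixed for each train. Both headways are 1. Since $n\le kw^D$ and $\rho_\ell\le8kb^D$, both $\log n$ and $\log h_\ell$ are $O(D\log D)$.

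Comparable runs have points with $|y-y'|\le|s-s'|$. So the points of a clique form a route, and
$$OPT\le145k/D^2. \tag{9}$$
Conversely, runs of distinct trains are comparable if their points coincide or satisfy $|y-y'|<|s-s'|$.

*Stable sets are small.* We show that every stable set $S$ has at most $28w^D$ runs. This is clear if $S$ involves only one train, so assume otherwise. By the last remark, distinct trains in $S$ have distinct positions, and their points in $S$ satisfy $|s-s'|\le|y-y'|$.

For a train $t$ in $S$, let $t'$ be another train in $S$ with nearest position. Define $i$ and $j$ for these two positions as in (6). All times of $t$ in $S$ lie within $3iwb^j$ of one fixed time of $t'$. They therefore meet at most $6i+1\le7i$ of the $j$-slots, and $t$ has at most $14iw^j$ runs in $S$.

Let $Y_t$ be the union of the $i$ consecutive $j$-clusters that start with the cluster of $t$ and stop just short of the cluster of $t'$. It consists of $iw^j$ consecutive positions and includes that of $t$. All of them are strictly closer to the position of $t$ than the position of $t'$ is. Hence $Y_t$ contains the position of no other train in $S$, and each position belongs to at most two of the sets $Y_t$. Thus
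$$|S|\le14\sum_t|Y_t|\le28w^D .$$

Giving every run weight $1/(28w^D)$ is therefore feasible for (B), and $UB_B\ge k/56$. Together with (9), this gives $UB_B=\Omega(D^2)\cdot OPT$. $\square$
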